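# Accelerated Broximal Gradient Descent: The Optimal Complexity of Broximal Steps for Composite Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A broximal step for the problem $\min_x f(x)+g(x)$ minimizes the linearization of $f$ plus $g$ over a ball of radius $t$. By the master theorem of Qian and Richtárik (2026), the step either reaches the model value of a reference point or reduces the squared distance to that point by $t^2$. This yields an $O(1/N)$ rate after $N$ steps.

We prove a master theorem with a momentum parameter $n$. The decrease becomes $(n+1)^2t^2$ unless the model gap contracts, and $n=0$ gives their inequality. The resulting method sees only the domain of $g$ and the points returned by the steps.

For convex $f$ with $\nu$-Hölder gradient, we show that the number of steps of radius at most $\bar t$ needed by the best deterministic method is of order
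$$
\Big(\frac{MR^{1+\nu}}{\epsilon}\Big)^{\frac{2}{1+3\nu}}+\min\Big\{\frac{R^2}{\bar t^{2}},\Big(\frac{R}{\bar t}\ln\frac{\Delta}{\epsilon}\Big)^{2/3}\Big\}.
$$
Here $M$ is the Hölder constant, and $R$ and $\Delta$ bound the initial distance and gap. The second term is caused by $g$ alone. For smooth $f$, prescribed radii give the rate $O(1/N^2)$ and, under strong convexity, the complexity $O(\sqrt{L/\mu}\ln(1/\epsilon))$. A single procedure attains both without any problem constant or objective value.

## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\tag{1}
$$
with $f$ differentiable and $g$ proper, closed and convex. We write $\mathcal X_\star$ for the solution set, $F_\star$ for the optimal value, and $R$ for the distance from the initial point $\bar x\in\operatorname{dom}g$ to $\mathcal X_\star$.

**Broximal gradient descent.** The *broximal step* with center $y$ and radius $t$ is
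$$
\mathsf B(y,t)\in\operatorname*{argmin}_{\|z-y\|\le t}\ell_y(z),\qquad \ell_y(z):=f(y)+\langle\nabla f(y),z-y\rangle+g(z).\tag{2}
$$
Qian and Richtárik (2026) call the iteration $x_{k+1}=\mathsf B(x_k,t_k)$ Broximal Gradient Descent (BGD). It extends the constrained method of Richtárik, Gruntkowska and Li (2026). Their master theorem (Theorem 3.1 there) states that $p=\mathsf B(y,t)$ satisfies
$$
\ell_y(p)>\ell_y(z)\quad\Longrightarrow\quad\|p-z\|^2<\|y-z\|^2-t^2.\tag{3}
$$
For $L$-smooth $f$, they obtain the complexity $O(LR^2/\epsilon)$ in the convex case and $O(\frac L\mu\ln\frac1\epsilon)$ in the $\mu$-strongly convex case. A halving rule based on objective values attains these orders without problem constants. They leave acceleration to future work.

**From distances to momentum.** An appealing feature of BGD with prescribed radii is that it needs only the point that (2) returns. Keeping this feature under acceleration raises two difficulties. First, momentum methods weigh each direction by its magnitude, which here is the unobserved multiplier of the ball constraint. Second, when $g\not\equiv0$, a step can point almost directly away from the solution (Example 3.3), and there are no objective values to warn of this.

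**Related work.** Methods with separate access to $\nabla f$ and to the proximal operator of $g$ attain the rate $O(1/N^2)$ (Nesterov, 1983; Beck and Teboulle, 2009). With function values, they also adapt to unknown smoothness and growth (Nesterov, 2015; Kuruzov et al., 2026).

Changing only the stepsizes gives less. Silver stepsizes give proximal gradient descent the exponent $\log_2(1+\sqrt2)\approx1.27$ (Bok and Altschuler, 2025), which predetermined stepsizes cannot exceed (Jeong and Hong, 2026). For $g\equiv0$, randomized rules reach about $1.36$ (arXiv:2612.49304). Also for $g\equiv0$, gradient directions can be combined with searches over lines or planes. This idea goes back to Nemirovski; see Nesterov et al. (2018) and Richtárik and Mahran (2026).

For $f\equiv0$, the step (2) is the ball optimization oracle. Carmon et al. (2020) showed that its complexity is $(R/t)^{2/3}$ up to logarithmic factors. Carmon et al. (2022) removed the bisection from that scheme by damping the momentum. Both use gradient or multiplier information. Richtárik and Li (2026) analyze the plain iteration, which uses returned points only.

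Our method borrows the two-sequence form from Nesterov, the idea of damping from Carmon et al. (2022), and null steps from bundle methods. A trade-off between distance and gap, obtained by eliminating the multiplier, appears without momentum in Richtárik and Li (2026, Theorem 3.3).

**Table 1.** Convex problems with $L$-smooth $f$. Here $\Lambda=\ln(\Delta/\epsilon)$, and $\bar t$ is the largest radius allowed.

| Work | Problem | Information used | Order of the number of steps |
|---|---|---|---|
| Qian and Richtárik (2026) | composite | returned points; values for halving | $LR^2/\epsilon$ |
| Richtárik and Li (2026) | $f\equiv0$ | returned points | $\min\{(R/\bar t)^2,(R/\bar t)\sqrt\Lambda\}$ |
| Carmon et al. (2020, 2022) | $f\equiv0$ | also gradients or multipliers | $(R/\bar t)^{2/3}$ up to logarithms |
| This paper | composite | returned points | $\sqrt{LR^2/\epsilon}+\min\{(R/\bar t)^2,(R\Lambda/\bar t)^{2/3}\}$, optimal |

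**Contributions.**

- **Master theorems with momentum.** Theorem 3.1 extends (3) and, like (3), needs neither convexity nor smoothness of $f$. Theorem 3.2 turns it into a bound at the last iteration.
- **Optimal complexity.** Prescribed radii give accelerated rates for every degree of smoothness at once (Theorem 4.1), and an accelerated linear rate under quadratic growth (Theorem 5.1). Theorem 4.3 gives matching upper and lower bounds when the radii are capped. To our knowledge, these are the first bounds without a logarithmic gap, even for $f\equiv0$.
- **No constants and no values.** Theorem 6.1 improves on the halving rule in the convex and strongly convex cases. It has the optimal rates and never evaluates the objective.

## 2 Notation, Assumptions, and the Algorithm

**Notation.** The norm is Euclidean, $\mathcal B(x,t)$ is a closed ball, $\Pi_C$ is the projection onto $C$, and $a_+:=\max\{a,0\}$. Constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Let $Q$ be the closure of $\operatorname{dom}g$. The step (2) exists for all $y\in Q$ and $t>0$, and ties may be broken arbitrarily. Put
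$$
D_f(z,y):=f(z)-f(y)-\langle\nabla f(y),z-y\rangle,\qquad\omega(t):=\sup\{D_f(z,y):y,z\in Q,\ \|z-y\|\le t\}.
$$

**Standing assumption.** The following is assumed everywhere except in Theorem 3.1.

**Assumption 2.1.** The function $f$ is convex on $Q$, $\omega$ is finite, and $\mathcal X_\star\ne\emptyset$.

We call $f$ *$(M,\nu)$-smooth*, with $\nu\in[0,1]$, if $\omega(t)\le Mt^{1+\nu}$ for all $t$. An $L$-smooth function is $(L/2,1)$-smooth. If $F$ has a subgradient of norm at most $G$ at every point of $Q$, then $f$ is $(2G,0)$-smooth.

A *broximal method* knows $Q$ and otherwise learns about $f$ and $g$ only through the points $\mathsf B(y,t)$. Its cost is the number of steps it requests.

**The algorithm.**

> **Algorithm 1: Accelerated BGD**
>
> **Input:** $x_0\in\operatorname{dom}g$; a closed convex set $C\subseteq Q$; $v_0\in C$; radius $t>0$; momentum $n\ge0$; damping $q\ge1$.
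>
> Set $s=(n+1)t$ and $p_0=x_0$. For $k=0,1,\dots$:
> 1. $y_k=\dfrac{nx_k+v_k}{n+1}$ and $p_{k+1}=\mathsf B(y_k,t)$.
> 2. $u_k=(y_k-p_{k+1})/t$ and $\alpha_k=\langle u_k,x_k-p_{k+1}\rangle$.
> 3. $x_{k+1}=p_{k+1}$ if $\alpha_k\ge0$, and $x_{k+1}=x_k$ otherwise.
> 4. $v_{k+1}=\Pi_C(v_k-\sigma_ku_k)$, where $\sigma_k=\dfrac{s^2}{s+2qn(\alpha_k)_+}$.

For $n=0$, $C=Q$ and $v_0=x_0$, this is exactly BGD. Each iteration takes one broximal step and one projection. Below, $C$ is the intersection of $Q$ with a ball, so for a finite-valued regularizer the projection is a rescaling.

## 3 Master theorems

**Theorem 3.1.** Consider iteration $k$ of Algorithm 1. Let $\ell=\ell_{y_k}$ and $z\in C\cap\operatorname{dom}g$, and assume $\ell(p_{k+1})>\ell(z)$. Then $\|p_{k+1}-z\|^2<\|y_k-z\|^2-t^2$, and at least one of the following holds.

(a) $\|v_{k+1}-z\|^2<\|v_k-z\|^2-(n+1)^2t^2$.

(b) We have $n>0$, $x_{k+1}=p_{k+1}$, $\|v_{k+1}-z\|^2\le\|v_k-z\|^2+(n+1)^2t^2/q$, and
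$$
\ell(x_{k+1})-\ell(z)\le\Big(1-\frac1{(q+1)n+1}\Big)\big(\ell(x_k)-\ell(z)\big).
$$

For $n=0$ only (a) is possible, and we recover (3). For larger $n$, each iteration of type (b) undoes at most one iteration of type (a). Type (b) must therefore occur often once $k$ is well above $\|v_0-z\|^2/s^2$.

We say that iteration $k$ *hits* $z$ if $\ell_{y_k}(p_{k+1})\le\ell_{y_k}(z)$. The next theorem covers hits as well.

**Theorem 3.2.** Let $z\in C\cap\operatorname{dom}g$ with $\|v_0-z\|\le r$, and put $\Phi_k:=\min\{F(x_k),F(p_k)\}$.

(i) If iteration $k$ hits $z$, then $\Phi_{k'}\le F(z)+(k'-k)\omega(t)$ for all $k'>k$.

(ii) For every $K\ge1$,
$$
\Phi_K-F(z)\le\exp\Big(-\frac{K-r^2/s^2}{4q(n+1)}\Big)\big(F(x_0)-F(z)\big)_++K\omega(t).
$$
If $n=0$ and $K\ge r^2/s^2$, the first term can be omitted.

The method cannot recognize a hit, and it may reject the good point $p_{k+1}$. Claim (i) holds because a rejected point always lies in the next ball. This matters because the direction of a hit can be misleading.

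**Example 3.3.** On $\mathbb R^2$, let $f(a,b)=\frac12(a^2+\eta^2b)$ with $\eta>0$, and let $g$ be the indicator of $\{|a|\le\eta^2b\}$. The unique solution is the origin. Take $y=(1,\eta^{-2})$, $p=(1+\eta)(-1,\eta^{-2})$ and $t=\|y-p\|$.

The gradient $\nabla f(y)=(1,\eta^2/2)$ is a positive combination of $y-p=(2+\eta,-1/\eta)$ and the inward normal $(1,\eta^2)$ at $p$. Hence $p=\mathsf B(y,t)$. As $\eta\to0$, we have $t/\|y\|\to0$, while the angle between the step and the direction to the solution tends to $\pi$. For $g\equiv0$ and $\nabla f(y)\neq0$, this angle never exceeds $\pi/2$.

We cannot tell which of $x_K$ and $p_K$ is better. The following bisection returns a point nearly as good as the better one.

> **Algorithm 2: $\operatorname{Merge}(x,x',t)$**
>
> 1. Set $y=(x+x')/2$ and $p=\mathsf B(y,t)$.
> 2. Return $p$ if $\|x-x'\|\le2t$, or if both $\langle y-p,x-p\rangle\ge0$ and $\langle y-p,x'-p\rangle\ge0$.
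> 3. Otherwise exactly one of these inner products is nonnegative. Replace the corresponding point by $p$ and go to 1.

**Lemma 3.4.** Let $x,x'\in\operatorname{dom}g$ and $\|x-x'\|\le2^mt$ for an integer $m\ge1$. Then Merge takes at most $m$ steps. Its output lies within $mt$ of the segment $[x,x']$ and has value at most $\min\{F(x),F(x')\}+m\omega(t)$.

## 4 Convex case

### 4.1 Prescribed radii

We run Algorithm 1 in epochs of growing momentum. The number $h$ below is $1$ in Corollary 4.2 and Theorems 4.3 and 5.1, and $32$ in Section 6.

> **Algorithm 3: $\operatorname{Run}(\bar x,r,J)$**
>
> An *epoch with parameters $(a,n)$ started at $w$* performs $K=16h^24^a$ iterations of Algorithm 1 with
> $$x_0=w,\quad v_0=\bar x,\quad C=Q\cap\mathcal B(\bar x,r),\quad q=h^2,\quad t=\frac{r}{h2^a(n+1)},$$
> and returns $\operatorname{Merge}(x_K,p_K,t)$.
>
> Set $w_0=\mathsf B(\bar x,r)$. For $j=1,\dots,J$, let $w_j$ be the result of the epoch $(j,4^j-1)$ started at $w_{j-1}$. Return $w_J$.

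**Theorem 4.1.** Let $h\in\{1,32\}$ and $W_j:=h^24^j\omega\big(r/(h8^j)\big)$. Then $\operatorname{Run}(\bar x,r,J)$ takes at most $23h^24^J$ steps, and
$$
F(w_J)-F(z)\le34W_J\qquad\text{for all }z\in\operatorname{dom}g\cap\mathcal B(\bar x,r).
$$
If $f$ is $(M,\nu)$-smooth, then $W_J\le hMr^{1+\nu}2^{-(1+3\nu)J}$. If $f$ is $L$-smooth, then $34W_J\le17Lr^2/16^J$.

**Corollary 4.2.**

(i) Let $r\ge R$, and continue the epochs indefinitely. If $f$ is $(M,\nu)$-smooth, then after $N$ steps the latest $w_j$ has gap $O\big(Mr^{1+\nu}N^{-(1+3\nu)/2}\big)$.

(ii) Let $f$ be $L$-smooth, and execute $\operatorname{Run}\big(\bar x,4^J\sqrt{\epsilon/(17L)},J\big)$ for $J=0,1,\dots$. After $O\big(1+\sqrt{LR^2/\epsilon}\big)$ steps, the latest output and all later ones have gap at most $\epsilon$.

The schedule in (i) uses neither $M$ nor $\nu$. The schedule in (ii) uses only $\epsilon/L$. This is the same input as in Corollary 5.4 of Qian and Richtárik (2026), whose bound is $LR^2/(2\epsilon)$ steps for the best iterate.

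### 4.2 Bounded radii

A local oracle may be available only up to some radius $\bar t$. For $g\equiv0$ this costs nothing, since every radius reveals the same direction. For composite problems it has a price, which we now determine. In this subsection, $R$ is a known upper bound on the initial distance.

**Theorem 4.3.** Let $M\ge0$, $\nu\in[0,1]$, $0<\bar t<R$ and $\Delta\ge3\epsilon>0$. Consider all problems (1), in all dimensions, with $(M,\nu)$-smooth $f$, $\operatorname{dist}(\bar x,\mathcal X_\star)\le R$ and $F(\bar x)-F_\star\le\Delta$. Let $N_\star$ be the least number of steps in which a deterministic broximal method with radii at most $\bar t$ reaches gap $\epsilon$ on all of them. Then
$$
1+N_\star=\Theta\left(\Big(\frac{MR^{1+\nu}}{\epsilon}\Big)^{\frac2{1+3\nu}}+\min\Big\{\frac{R^2}{\bar t^2},\Big(\frac R{\bar t}\ln\frac\Delta\epsilon\Big)^{2/3}\Big\}\right).
$$

For $f\equiv0$, the count $R^2/\bar t^2$ supplied by (3) is thus optimal only when $\ln(\Delta/\epsilon)$ is at least of order $R^2/\bar t^2$. The proof of the lower bound still works if each step also reveals $f(y)$, $\nabla f(y)$ and all values of $g$ on the ball. In the worst case, this extra information is worth only a constant factor.

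## 5 Strongly convex case

Put $\kappa:=\max\{1,L/\mu\}$. The restart argument of Nemirovski and Nesterov (1985) gives the following.

**Theorem 5.1.** Let $f$ be $L$-smooth, and assume $F(x)-F_\star\ge\frac\mu2\operatorname{dist}(x,\mathcal X_\star)^2$ for all $x$. Let $r\ge R$, and let $J$ be the least integer with $16^J\ge136\kappa$. Set $\bar x_0=\bar x$ and $\bar x_{m+1}=\operatorname{Run}(\bar x_m,2^{-m}r,J)$. Then each run takes $O(\sqrt\kappa)$ steps, and for $m\ge1$,
$$
F(\bar x_m)-F_\star\le\tfrac\mu2r^24^{-m},\qquad\operatorname{dist}(\bar x_m,\mathcal X_\star)\le2^{-m}r.
$$

This replaces the factor $L/\mu$ in Theorem 6.2 of Qian and Richtárik (2026) by its square root, again with radii fixed in advance. The growth condition is weaker than strong convexity of $f$.

## 6 Without problem constants

Call $\operatorname{Run}(x,r,j)$ *interior* if its output lies in $\mathcal B(x,r/2)$. An interior output is nearly optimal in a ball around itself, so convexity bounds its gap globally. This test replaces the comparison of objective values in the halving rule. Tuning by the distance traveled is in the spirit of Carmon and Hinder (2022), and the allocation of work resembles successive halving (Jamieson and Talwalkar, 2016).

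> **Algorithm 4**
>
> **Input:** $\bar x\in\operatorname{dom}g$, any $t_0>0$, and a budget $N=4^J$ with $J\ge1$. Put $h=32$, $P=\lceil N^{1/5}\rceil$ and $r_i=4^it_0$.
>
> **Search.** Set $I=\{-P,\dots,P\}$. For $j=\lceil4J/5\rceil,\dots,J$:
> 1. Execute $\operatorname{Run}(\bar x,r_i,j)$ for each $i\in I$. Store its output. From its last epoch, also store $x_k$ and $p_k$ for all $k$ divisible by $2^j$.
> 2. If no run is interior, leave the loop. Otherwise let $i_j$ be the least index of an interior run, and set $I\leftarrow I\cap[i_j,i_j+2^{J-j}]$.
>
> Merge the stored points one after another with radius $8^{-J}r_{-P}$, obtaining $x'$.
>
> **Halving.** Set $\bar x_0=\bar x$ and $\beta_m=2^{-m}t_0$. In phase $m=0,1,\dots$, execute $\operatorname{Run}(\bar x_m,16^j\beta_m,j)$ for $j=0,1,\dots$ until a run is interior, and let $\bar x_{m+1}$ be its output. Interrupt after $N$ steps, and let $x''$ be the latest $\bar x_m$.
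>
> **Return** $\hat x=\operatorname{Merge}(x',x'',2^{-N}r_{-P})$.

**Theorem 6.1.** Algorithm 4 takes $O(N)$ steps, and its output satisfies both of the following.

(i) Let $f$ be $(M,\nu)$-smooth with $\nu\in(0,1]$. If $R>0$ and $N\ge|\log_4(8R/t_0)|^5$, then
$$
F(\hat x)-F_\star\le c_\nu\,\frac{MR^{1+\nu}}{N^{(1+3\nu)/2}},
$$
where $c_\nu$ depends only on $\nu$. For $L$-smooth $f$, the bound is $O(LR^2/N^2)$.

(ii) Let $f$ be $L$-smooth, and assume $F(x)-F_\star\ge\frac\mu2\|x-x_\star\|^2$ for all $x$. There is an absolute constant $c_0$ such that, for $N\ge c_0(\sqrt\kappa+\sqrt{R/t_0})$,
$$
F(\hat x)-F_\star\le c_0\kappa L(R+t_0)^2\exp\Big(-\frac N{c_0\sqrt\kappa}\Big).
$$

Theorems 5.5 and 6.3 of Qian and Richtárik (2026) use objective values and give the decay $1/N$ and $\exp(-\Theta(N/\kappa))$, respectively. In (i), not knowing the distance costs no logarithmic factor in the rate, and $t_0$ affects only the budget from which the bound applies.

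## 7 Conclusion

The distance inequality behind BGD is the momentum-free case of a more general alternative between distance and model gap. This alternative gives the optimal complexity of broximal steps for convex composite problems, and accelerated rates without constants or objective values. Compared with BGD, the method keeps a second sequence and needs one projection per iteration. Its numerical constants are large, and we have not tested it experimentally. We do not improve the nonconvex guarantees of BGD.

## Appendix A. Proofs for the master theorems

Let $y\in Q$, $p=\mathsf B(y,t)$ and $u=(y-p)/t$. The interior of $\mathcal B(y,t)$ meets the relative interior of $\operatorname{dom}g$. The subdifferential of $\ell_y$ plus the indicator of the ball is therefore the sum of the two subdifferentials (Rockafellar, 1970, Theorem 23.8). Hence there is $\lambda\ge0$, with $\lambda=0$ if $\|u\|<1$, such that
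$$
\ell_y(w)\ge\ell_y(p)+\lambda\langle u,w-p\rangle\qquad\text{for all }w.\tag{4}
$$
Under Assumption 2.1 we also have
$$
\ell_y\le F,\qquad F(p)\le\ell_y(p)+\omega(t).\tag{5}
$$
Consequently,
$$
F(p)\le F(w)+\omega(t)\qquad\text{if }\|w-y\|\le t\ \text{ or }\ \langle u,w-p\rangle\ge0.\tag{6}
$$

### A.1 Proof of Theorem 3.1

Drop the index $k$, and write $p=p_{k+1}$, $v^+=v_{k+1}$ and $c=\langle u,p-z\rangle$. By (4),
$$
0<\ell(p)-\ell(z)\le\lambda c.\tag{7}
$$
Thus $\lambda>0$, $c>0$ and $\|u\|=1$. The first claim follows from $\|y-z\|^2=\|p-z\|^2+2tc+t^2$.

Since $(n+1)(y-p)=n(x-p)+(v-p)$, we have $\langle u,v-z\rangle=s-n\alpha+c$. The projection is nonexpansive, $z\in C$, and $\sigma\le s$. Therefore
$$
\|v^+-z\|^2-\|v-z\|^2\le-2\sigma(s-n\alpha+c)+\sigma^2\le-\sigma(s+2c-2n\alpha_+).\tag{8}
$$

If $c>(q+1)n\alpha_+$, the right side of (8) is less than $-\sigma(s+2qn\alpha_+)=-s^2$. This is (a).

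Otherwise $0<c\le(q+1)n\alpha_+$. Then $n>0$ and $\alpha>0$, so $x_{k+1}=p$. The right side of (8) is at most $2\sigma n\alpha\le s^2/q$. By (4) and (7),
$$
\ell(x)-\ell(p)\ge\lambda\alpha\ge\frac{\lambda c}{(q+1)n}\ge\frac{\ell(p)-\ell(z)}{(q+1)n}.
$$
Adding $\ell(p)-\ell(z)$ to both ends and rearranging gives (b). ∎

### A.2 Proof of Theorem 3.2

Write $\delta=\omega(t)$. By (6), $F(x_{k+1})\le F(x_k)+\delta$ for all $k$. We claim that also $\Phi_{k+1}\le\Phi_k+\delta$. This is immediate if $p_k=x_k$.

If $p_k\ne x_k$, then $\alpha_{k-1}<0$, $x_k=x_{k-1}$ and $\sigma_{k-1}=s$. With $w=v_{k-1}-su_{k-1}$,
$$
p_k=\frac{nx_k+w}{n+1},\qquad y_k=\frac{nx_k+\Pi_C(w)}{n+1}.
$$
As $\|w-\Pi_C(w)\|\le\|w-v_{k-1}\|\le s$, we get $\|p_k-y_k\|\le t$. Now (6) gives $F(p_{k+1})\le F(p_k)+\delta$, which proves the claim.

(i) At a hit, (5) gives $\Phi_{k+1}\le F(p_{k+1})\le F(z)+\delta$. Apply the claim repeatedly.

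(ii) If one of the first $K$ iterations hits $z$, then (i) gives the bound without its first term. Otherwise, assign to each iteration a type for which Theorem 3.1 holds, and let $K_a$ and $K_b$ count the two types. Summing the distance inequalities gives
$$
0\le\|v_K-z\|^2\le\|v_0-z\|^2-K_as^2+K_bs^2/q.\tag{9}
$$
Hence $K_b\ge(K-r^2/s^2)/2$. Let
$$
\theta:=1-\frac1{(q+1)n+1}\le\exp\Big(-\frac1{2q(n+1)}\Big).
$$
In an iteration of type (b), (5) yields $F(x_{k+1})\le\theta F(x_k)+(1-\theta)F(z)+\delta$. Every other iteration raises $F(x_k)$ by at most $\delta$. Thus
$$
F(x_K)-F(z)\le\theta^{K_b}\big(F(x_0)-F(z)\big)_++K\delta,
$$
which gives the bound.

Finally, let $n=0$ and $K\ge r^2/s^2$. Without a hit, every iteration has type (a), so $\|v_K-z\|^2<r^2-Ks^2\le0$. Hence a hit must occur. ∎

### A.3 Proof of Lemma 3.4

The two inner products have mean $\|y-p\|^2\ge0$, so at most one is negative. Suppose $\langle y-p,x'-p\rangle<0$, so that $x$ is replaced by $p$. Then
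$$
\|p-x'\|^2=\|y-x'\|^2-\|y-p\|^2+2\langle y-p,x'-p\rangle\le\tfrac14\|x-x'\|^2.
$$
Each replacement at least halves the distance between the two points, so there are at most $m$ steps.

By (6), a replacement raises the smaller of the two values by at most $\omega(t)$. Also by (6), the returned value exceeds the current smaller value by at most $\omega(t)$. Each new point is within $t$ of the current midpoint, so the location claim follows by induction. ∎

## Appendix B. Proofs for the convex case

**Lemma B.1.** For every integer $k\ge1$, $\omega(kt)\le k^2\omega(t)$.

*Proof.* Let $y,z\in Q$ with $\|z-y\|\le kt$. Put $e=(z-y)/k$ and $z_i=y+ie$. Then
$$
\langle\nabla f(z_{i+1})-\nabla f(z_i),e\rangle=D_f(z_{i+1},z_i)+D_f(z_i,z_{i+1})\le2\omega(t).
$$
Therefore
$$
D_f(z,y)=\sum_{i=0}^{k-1}\big[D_f(z_{i+1},z_i)+\langle\nabla f(z_i)-\nabla f(y),e\rangle\big]\le\sum_{i=0}^{k-1}(1+2i)\,\omega(t)=k^2\omega(t).\qquad∎
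$$

**Lemma B.2.** Consider an epoch $(a,n)$, with integer $a\ge1$, started at $w\in\operatorname{dom}g\cap\mathcal B(\bar x,\rho)$, where $\frac32r\le\rho\le6r$. Let $w^+$ be its result, and put $m=a+3+\log_2h$.

(i) All $x_k$ and $p_k$ lie in $\mathcal B(\bar x,\rho)$, and $w^+$ is within $mt$ of $[x_K,p_K]$. The epoch takes at most $17h^24^a$ steps.

(ii) For every $z\in\operatorname{dom}g\cap\mathcal B(\bar x,r)$,
$$
F(w^+)-F(z)\le\exp\Big(-\frac{15\cdot4^a}{4(n+1)}\Big)\big(F(w)-F(z)\big)_++17h^24^a\omega(t).
$$
The first term can be omitted if $n=0$.

*Proof.* Here $s=r/(h2^a)\le r/2$. If $\|x_k-\bar x\|\le\rho$, then
$$
\|p_{k+1}-\bar x\|\le\frac{n\rho+r+s}{n+1}\le\rho,
$$
so all $x_k$ and $p_k$ lie in $\mathcal B(\bar x,\rho)$ by induction. If $p_K\ne x_K$, then $x_K=x_{K-1}$, and
$$
\|x_K-p_K\|\le\frac{\|x_{K-1}-v_{K-1}\|+s}{n+1}\le\frac{8r}{n+1}=2^mt.
$$
Both claims now follow from Lemma 3.4 and Theorem 3.2(ii), because $m\le h^24^a$ and $r^2/s^2=h^24^a$. ∎

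### B.1 Proof of Theorem 4.1

The point $w_0$ lies in $\mathcal B(\bar x,r)$, so we may start with $\rho=\frac32r$. Epoch $j$ has radius $r/(h8^j)$ and enlarges $\rho$ by at most $(j+3)8^{-j}r$. These increments sum to $29r/49$. Hence Lemma B.2 applies to every epoch, and all $x_k$, $p_k$ and $w_j$ lie in $\mathcal B(\bar x,3r)$. The number of steps is at most $1+17h^2\sum_{j=1}^J4^j\le23h^24^J$.

Let $e_j=(F(w_j)-F(z))_+$. By (6) and Lemma B.1, $e_0\le\omega(r)\le W_0$. The same lemma gives $W_{j-1}\le16W_j$. Since $\exp(-15/4)<1/32$, Lemma B.2(ii) yields
$$
e_j\le e_{j-1}/32+17W_j.\tag{10}
$$
Induction gives $e_j\le34W_j$. The two special cases follow by substitution. ∎

### B.2 Proof of Corollary 4.2

(i) The index $j$ of the latest completed epoch satisfies $23\cdot4^{j+1}>N$. Apply Theorem 4.1 with $z$ a nearest solution.

(ii) By Theorem 4.1, every run with $4^J\sqrt{\epsilon/(17L)}\ge R$ has gap at most $\epsilon$. The first such $J$ satisfies $4^J=O(1+\sqrt{LR^2/\epsilon})$, and the costs up to that run form a geometric sum. ∎

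### B.3 Proof of Theorem 4.3

Put $\Lambda=\ln(\Delta/\epsilon)>1$.

**Upper bound.** Take $h=1$ and $r=R$. Let $j\ge1$ be the least integer with $R8^{-j}\le\bar t$, and put $l_0=\min\{2j,\lceil\log_8\Lambda\rceil\}$. Starting at $\bar x$, perform in succession the epochs
$$
(a,n)=(j+l,\ 2^{2j-l}-1),\qquad l=l_0,l_0-1,\dots,0.
$$
All of them have radius $R8^{-j}$. Then perform epochs $j+1,\dots,J$ of Algorithm 3, where $J\ge j$ is the least integer with $34MR^{1+\nu}2^{-(1+3\nu)J}\le\epsilon/2$. No radius exceeds $\bar t$.

Starting from $\rho=\frac32R$, the first group of epochs enlarges $\rho$ by at most $(2j+1)(3j+3)8^{-j}R\le\frac94R$. The second group enlarges it by less than $R$. So Lemma B.2 applies throughout.

The epoch with index $l$ has contraction factor $\exp(-\frac{15}48^l)\le\frac1{32}$ and additive error $17\cdot4^lW_j$. For $l=l_0$, either $n=0$ or the factor is at most $\exp(-15\Lambda/4)\le\epsilon/(2\Delta)$. By induction, the gap after the epoch with index $l$ is at most $\epsilon/2+34\cdot4^lW_j$. Continuing with (10), the final gap is at most $\epsilon/2+34W_J\le\epsilon$.

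The cost is $O(4^{j+l_0}+4^J)$. Since $8^j<8R/\bar t$,
$$
4^{j+l_0}=O\big(\min\{(R/\bar t)^2,(R\Lambda/\bar t)^{2/3}\}\big).
$$
Moreover, either $J=j$ or $4^J=O\big((MR^{1+\nu}/\epsilon)^{2/(1+3\nu)}\big)$.

**Lower bound.** We use a resisting oracle (Nemirovski and Yudin, 1983), here with geometrically decreasing slopes. Fix a method that succeeds with $N$ steps. Put $T=N+1$, $Q=\mathbb R^{2T}$, $\bar x=0$ and $b=R/\sqrt T$. Denote the centers of the steps by $y_1,\dots,y_N$ and the output by $y_T$. Once $y_k$ is known, choose a unit vector $e_k$ orthogonal to $y_1,\dots,y_k$ and to $e_1,\dots,e_{k-1}$.

For $A>0$ and $0<\tau\le b/2$, let $\gamma=(b-\tau)/(b+\tau)$ and define
$$
\phi_k(x):=A\max\Big\{0,\ \max_{1\le i\le k}\gamma^{i-1}\Big(1+\frac{\langle e_i,x\rangle}b\Big)\Big\},\qquad\phi:=\phi_T.
$$
Then $\phi(0)=A$, and $\phi$ attains its minimum $0$ at $-b\sum_ie_i$, a point of norm $R$.

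On $\mathcal B(y_k,\tau)$ we have $|\langle e_i,x\rangle|\le\tau$ for all $i\ge k$. Since $\gamma(1+\tau/b)=1-\tau/b$, piece $k$ dominates all later pieces there. Thus
$$
\phi=\phi_k\quad\text{on }\mathcal B(y_k,\tau).\tag{11}
$$
Also, $\ln\frac{1+x}{1-x}\le3x$ on $[0,\frac12]$, so
$$
\phi(y_T)\ge A\gamma^{T-1}\ge A\exp(-3T\tau/b).\tag{12}
$$

*The second term.* Suppose $T\le R^2/(4\bar t^2)$, so that $\bar t\le b/2$. Take $f\equiv0$, $g=\phi$, $A=\Delta$ and $\tau=\bar t$. By (11), step $k$ can be answered from $\phi_k$ alone, so the construction is consistent. By (12), success requires $3T^{3/2}\bar t/R\ge\Lambda$. In all cases, therefore,
$$
T\ge\min\Big\{\frac{R^2}{4\bar t^2},\Big(\frac{R\Lambda}{3\bar t}\Big)^{2/3}\Big\}.
$$

*The first term.* We smooth the same function, following Guzmán and Nemirovski (2015). Take $A=3\epsilon$ and $\tau=b/(8T)$. The functions $\phi_k$ are $\Gamma$-Lipschitz with $\Gamma=A/b$. Let $g\equiv0$ and
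$$
f(x)=\min_z\Big\{\phi(z)+\frac\Gamma\tau\|z-x\|^2\Big\}.
$$
The minimizing $z$ is within $\tau/2$ of $x$. By (11), $\nabla f(y_k)$ depends only on $\phi_k$, so the construction is again consistent.

The function $f$ has the same minimizers and minimum as $\phi$, and $\phi-\Gamma\tau/4\le f\le\phi$. Hence $f(0)\le\Delta$, while (12) gives $f(y_T)\ge3\epsilon\big(\exp(-\frac38)-\frac1{32}\big)>\epsilon$. Finally,
$$
\|\nabla f(x)-\nabla f(y)\|\le2\Gamma\min\{1,\|x-y\|/\tau\}\le2\Gamma\tau^{-\nu}\|x-y\|^\nu,
$$
so $f$ is $(2\Gamma\tau^{-\nu},\nu)$-smooth. The method fails on this problem, so the problem must lie outside the class. This forces
$$
M<2\Gamma\tau^{-\nu}\le\frac{48\,\epsilon\,T^{(1+3\nu)/2}}{R^{1+\nu}}.
$$
The two lower bounds on $T$ together prove the theorem. ∎

## Appendix C. Proof for the strongly convex case

Suppose $\operatorname{dist}(\bar x_m,\mathcal X_\star)\le2^{-m}r$, which holds for $m=0$. Theorem 4.1 gives
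$$
F(\bar x_{m+1})-F_\star\le\frac{17Lr^24^{-m}}{16^J}\le\frac\mu2r^24^{-(m+1)}.
$$
The growth condition then gives $\operatorname{dist}(\bar x_{m+1},\mathcal X_\star)\le2^{-(m+1)}r$. Each run takes at most $23\cdot4^J=O(\sqrt\kappa)$ steps. This proves Theorem 5.1. ∎

## Appendix D. Proofs for Section 6

Throughout, $h=32$.

**Lemma D.1.** Let $w$ be the output of $\operatorname{Run}(\bar x,r,j)$, and let $x_\star\in\mathcal X_\star$.

(i) If the run is interior, then $F(w)-F_\star\le34W_j\max\{1,2\|w-x_\star\|/r\}$.

(ii) If $j\ge1$, $\|\bar x-x_\star\|\le r/8$, and no iteration of the last epoch hits $x_\star$, then the run is interior.

*Proof.* (i) Let $1/\vartheta$ be the maximum in the statement, and put $z=w+\vartheta(x_\star-w)$. Then $z\in\mathcal B(\bar x,r)$. Convexity and Theorem 4.1 give $\vartheta(F(w)-F_\star)\le F(w)-F(z)\le34W_j$.

(ii) In the last epoch, $q=1024$ and $Ks^2=16r^2$. By Theorem 3.1, for all $k\le K$,
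$$
\|v_k-x_\star\|^2\le\frac{r^2}{64}+\frac{Ks^2}q=\frac{r^2}{32}<\frac{r^2}{25}.
$$
By (9), $K_as^2\le r^2/32$, that is, $K_a\le K/512$. So at least $K/2$ iterations have $x_{k+1}=p_{k+1}$. In each of them $\|x_{k+1}-x_\star\|\le\|y_k-x_\star\|$, and hence
$$
\big(\|x_{k+1}-x_\star\|-r/5\big)_+\le(1-4^{-j})\big(\|x_k-x_\star\|-r/5\big)_+.
$$
In the other iterations $x_k$ does not move. As $\|x_0-x_\star\|\le4r$, we obtain
$$
\|x_K-x_\star\|\le r/5+4r\exp(-8q)\le r/4.
$$
If $p_K\ne x_K$, then $x_{K-1}=x_K$ and $\|p_K-x_\star\|\le\|y_{K-1}-x_\star\|\le r/4$. By Lemma B.2(i), $w$ is within $(j+8)r/(32\cdot8^j)\le r/8$ of $[x_K,p_K]$. Therefore $\|w-\bar x\|\le r/8+r/4+r/8=r/2$. ∎

### D.1 Proof of Theorem 6.1

**Number of steps.** The first search round costs $O(P\,4^{4J/5})=O(N)$ steps. Round $j+1$ costs $O(2^{J-j}4^j)$, and these costs sum to $O(N)$.

A run of depth $j$ stores $O(2^j)$ points, so in total $S=O(N^{3/5}+J2^J)=O(N^{3/5})$ points are stored. They all lie in $\mathcal B(\bar x,3r_P)$. Let $t'=8^{-J}r_{-P}$, and choose an integer $m=O(P)$ with $2^m\ge6\cdot16^P8^J+Sm$. By Lemma 3.4 and induction, each merge takes at most $m$ steps, and the running point stays within $Smt'$ of that ball. These merges cost $O(N^{4/5})$ steps.

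A run of depth $j$ takes at least $4^j$ steps. Every completed run of the halving stage therefore has $16^j\le N^2$, which gives $\|x''-\bar x\|\le N^2t_0$. It follows that $\|x'-x''\|\le2^{O(P)}r_{-P}$, and the final merge costs $O(N)$ steps. Lemma 3.4 also gives
$$
F(x')\le\min_{x\text{ stored}}F(x)+O(N)\,\omega(8^{-J}r_{-P}),\tag{13}
$$
$$
F(\hat x)\le\min\{F(x'),F(x'')\}+O(N)\,\omega(2^{-N}r_{-P}).\tag{14}
$$

**Claim (i).** Let $x_\star$ be the solution nearest to $\bar x$, and put $\varepsilon_N=MR^{1+\nu}2^{-(1+3\nu)J}$. By the assumption on $N$, the index $i_\star=\lceil\log_4(8R/t_0)\rceil$ lies in $[-P,P]$, and $r_{-P}\le8R$. The error terms in (13) and (14) are thus $O(\varepsilon_N)$. It suffices to find one good stored point.

Put $r_\star=r_{i_\star}\in[8R,32R)$, and let $j$ be the last round in which the run with index $i_\star$ is executed. There are three cases.

*Case 1: $j=J$.* By Theorem 4.1, the output of this run has gap $O(\varepsilon_N)$.

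*Case 2: $j<J$ and the run is not interior.* By Lemma D.1(ii), its last epoch hits $x_\star$. Since $2^j$ divides $K$, a pair $x_k,p_k$ is stored at most $2^j$ iterations later. By Theorem 3.2(i), one of these two points has gap at most
$$
2^j\,\omega\Big(\frac{r_\star}{32\cdot8^j}\Big)\le MR^{1+\nu}2^{-(2+3\nu)j}\le\varepsilon_N.
$$
The last inequality holds because $j\ge4J/5$ and $\frac45(2+3\nu)\ge1+3\nu$ for $\nu\le1$.

*Case 3: $j<J$ and the run is interior.* Then $i_j\le i_\star$, and round $j+1$ takes place without $i_\star$. Hence $i_\star>i_j+2^l$, where $l=J-j$. The run with $r=r_{i_j}\le4^{-2^l}r_\star$ is interior, and its output $w$ satisfies $2\|w-x_\star\|\le r+2R\le2r_\star$. By Lemma D.1(i),
$$
F(w)-F_\star=O\big(Mr_\star r^\nu2^{-(1+3\nu)j}\big)=O\big(\varepsilon_N\,16^l\,4^{-\nu2^l}\big).
$$
For $\nu>0$, the factor $16^l4^{-\nu2^l}$ is bounded in $l$ by a constant depending only on $\nu$. This proves (i).

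**Claim (ii).** Consider the halving stage without its interruption, and let $\xi_m=\|\bar x_m-x_\star\|/\beta_m$. Take a run of phase $m$ with $16^j\ge\max\{4\xi_m,544\kappa\}$, radius parameter $r=16^j\beta_m$, and output $w$. Then $\|\bar x_m-x_\star\|\le r/4$. Theorem 4.1 and the growth condition give
$$
\|w-x_\star\|^2\le34\kappa r^2/16^j\le r^2/16,
$$
so this run is interior. Phase $m$ therefore ends at a depth $j_m$ with $16^{j_m}=O(\xi_m+\kappa)$, after $O(\sqrt{\xi_m}+\sqrt\kappa)$ steps.

Since $\|\bar x_{m+1}-x_\star\|=\xi_{m+1}\beta_m/2$, the growth condition and Lemma D.1(i) give
$$
\frac\mu8\,\xi_{m+1}^2\beta_m^2\le F(\bar x_{m+1})-F_\star\le17L\beta_m^2\max\{16^{j_m},\xi_{m+1}\}.\tag{15}
$$
Thus $\xi_{m+1}=O(\kappa+\sqrt{\kappa\xi_m})$, and Young's inequality gives $\xi_{m+1}\le\xi_m/4+O(\kappa)$. Consequently,
$$
\xi_m\le4^{-m}R/t_0+O(\kappa).
$$
The first $m$ phases therefore take at most $c'(\sqrt{R/t_0}+m\sqrt\kappa)$ steps, for an absolute constant $c'$. By (15), for $m\ge1$,
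$$
F(\bar x_m)-F_\star=O\big(\kappa L(R+t_0)^24^{-m}\big).
$$

If $N\ge2c'(\sqrt\kappa+\sqrt{R/t_0})$, at least $\lfloor N/(2c'\sqrt\kappa)\rfloor\ge1$ phases are completed before the interruption. The error term in (14) is $O(N4^{-N}Lt_0^2)$. Choosing $c_0$ large enough gives (ii). ∎
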